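# A Leave-One-Out Proof of Spline Convergence Rates for Panel Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Zhang, Zhao and Yu (2019) stated that the B-spline maximum pseudolikelihood estimator in a nonparametric mean model for panel count data converges at the rate $n^{-r/(1+2r)}$, where $r>1$ is the degree of smoothness. We give a short proof that deletes one subject at a time and uses no empirical process theory. We work under their regularity conditions, with their covariate condition imposed on all differences of regression functions. The rate is obtained whenever the fitted log mean is bounded, either by a constraint or in probability. A counterexample shows that some such qualification is needed. Boundedness is automatic if the design densities are also bounded away from zero. The covariate condition can be dropped if the joint design density lies between two positive constants. Their functional limit theorem is false as printed; under either design condition and $r>3/2$, we prove asymptotic normality in each fixed Lipschitz direction.

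**Key words and phrases:** Leave-one-out stability, leverage, maximum pseudolikelihood estimator, regression splines.

## 1. Introduction

When a recurrent event is monitored only at occasional visits, the record of a subject is a list of visit times and cumulative counts. Such records are called panel count data. Counts from one subject are dependent, and the visit schedule changes from subject to subject. A common strategy is to model only the mean, and to fit it as though the counts were independent Poisson variables.

Sun and Kalbfleisch (1995) estimated the mean function by isotonic regression, and Wellner and Zhang (2000) identified their estimator as a maximizer of the Poisson pseudolikelihood. Zhang (2002) and Wellner and Zhang (2007) added linear covariate effects. Lu, Zhang and Huang (2007, 2009) introduced monotone splines. Zhao, Zhang, Zhao and Yu (2019), hereafter ZZZY, let the covariate effect be an unknown smooth function. Their main result, Theorem 2, is the rate $n^{-r/(1+2r)}$ for the resulting non-parametric maximum pseudolikelihood estimator (NPMPLE). Their proofs are in a separate supplement, which we have not consulted.

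Two routes to such rates are well established. The first proves consistency, bounds an entropy integral, applies a maximal inequality, and invokes a general rate theorem of van der Vaart and Wellner (1996). This remains the usual route for panel counts; see Sun et al. (2026). The second exploits concavity, as in Stone (1986), Huang (2001), Huang and Su (2021) and, for clustered data, Cheng, Zhou and Huang (2014). It treats approximation and estimation errors separately. It also compares the empirical and population norms uniformly over the spline space, under bounds on the design density.

In this article, we obtain the rate by comparing the fit to $n+1$ subjects with the fits that omit one of them. The cost of an omission is controlled by the leverage of the omitted subject, and the leverages sum to at most the number of spline coefficients. For a bounded sieve, this gives the mean squared error directly. There is no preliminary consistency proof, entropy bound, concentration inequality, comparison of norms, or assumption of a design density.

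The device comes from learning theory (Bousquet and Elisseeff (2002); Koren and Levy (2015)). The closest work is Gonen and Shalev-Shwartz (2018), whose argument for Lipschitz, strongly convex losses we adapt in Lemma 1. Here each subject contributes several dependent responses, and the Lipschitz constant is random and unbounded. Our contribution is this adaptation, its use for the theorem of ZZZY, and the corrections to their statements.

One correction concerns the rate theorem itself. Under the conditions of ZZZY alone, the NPMPLE need not exist. We therefore prove their rate, in their metric, for the NPMPLE over any sufficiently large bounded sieve, and for the unrestricted NPMPLE whenever it is bounded in probability. We then verify this boundedness under conditions on the design density.

Section 2 describes the model and the estimators. Section 3 states the results, Section 4 gives two counterexamples, and Section 5 contains some discussion. All proofs follow in the Supplementary Materials. The main result, Theorem 1, needs only Sections S1 and S2.

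## 2. Model and Regression B-spline Estimators

A counting process $\mathbb N$ with covariate $Z$ is inspected at $K\ge1$ random times $T_1<\dots<T_K$. The times lie in $I=[\sigma_1,\tau_1]$, and $Z$ lies in an interval $J=[\sigma_2,\tau_2]$ containing zero. Given $Z$, the schedule $(K,T_1,\dots,T_K)$ is independent of $\mathbb N$. The model is
$$E\{\mathbb N(t)\mid Z\}=\Lambda_0(t)\exp\{\beta_0(Z)\},\qquad \beta_0(0)=0,$$
with $\Lambda_0(\sigma_1)>0$, so that $\log\Lambda_0$ is finite on $I$. We observe $n$ independent subjects and write $N_{ij}$ for the count of subject $i$ at time $T_{ij}$.

We identify $\theta=(\beta,\Lambda)$ with its log mean
$$g(t,z)=a(t)+\beta(z),\qquad a=\log\Lambda .$$
Nothing is lost, since $a=g(\cdot,0)$. The true values are $g_0$ and $a_0$. With $g_{ij}=g(T_{ij},Z_i)$, the log pseudolikelihood is the concave function
$$l_{ps}(g)=\sum_{i=1}^n\sum_{j=1}^{K_i}\{N_{ij}g_{ij}-\exp(g_{ij})\}.$$

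Let $\Psi$ and $\Phi$ be spaces of splines on $I$ and $J$, of fixed orders $l_1$ and $l_2$. They have $O(n^{v_1})$ and $O(n^{v_2})$ nonrandom simple interior knots, where $0<v_1,v_2<1/2$. Let $V_n$ be the linear space of sums $a(t)+\beta(z)$ with $a\in\Psi$ and $\beta\in\Phi$. Its dimension is at most $q_n=\dim\Psi+\dim\Phi$. The sieve of ZZZY is the closed convex set
$$\mathcal G_n=\{a+\beta\in V_n:\ a\text{ has nondecreasing B-spline coefficients},\ \beta(0)=0\}.$$
With $\|\cdot\|_\infty$ the supremum norm on $I\times J$, its bounded version is
$$\mathcal G_n^M=\{g\in\mathcal G_n:\|g\|_\infty\le M\}.$$

The NPMPLE $\hat g_n$ maximizes $l_{ps}$ over $\mathcal G_n$; we put $\|\hat g_n\|_\infty=\infty$ if there is no maximizer. The estimator $\hat g_n^M$ maximizes $l_{ps}$ over the compact set $\mathcal G_n^M$. Ties may be broken in any measurable way. The corresponding parameters are $\hat\theta_n=(\hat\beta_n,\hat\Lambda_n)$ and $\hat\theta_n^M$.

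## 3. Asymptotic Results

Define a measure $\nu$ on $I\times J$ by
$$\int f\,d\nu=E\sum_{j=1}^K f(T_j,Z),$$
and let $\|\cdot\|$ be the norm of $L_2(\nu)$. Let $\mu_1$ be the first marginal of $\nu$ and $\mu_2$ the law of $Z$. The metric of ZZZY is
$$d(\theta,\theta_0)=\big\{\|\beta-\beta_0\|^2_{L_2(\mu_2)}+\|\Lambda-\Lambda_0\|^2_{L_2(\mu_1)}\big\}^{1/2}.$$
A function has *smoothness* $\rho>0$ if its derivative of order $\lceil\rho\rceil-1$ is Hölder continuous with exponent $\rho+1-\lceil\rho\rceil$. For an integer $\rho$, a bounded $\rho$th derivative suffices.

We use five of the ten conditions of ZZZY and keep their labels.

**C2** For $j=1,2$, the largest and smallest knot spacings $\Delta_j$ and $\delta_j$ satisfy $\Delta_j=O(n^{-v_j})$ and $\Delta_j/\delta_j=O(1)$.

**C3** The functions $\Lambda_0$ and $\beta_0$ have smoothness $r$, where $1<r\le\min(l_1,l_2)$, and $\Lambda_0'\ge c_1>0$ on $I$.

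**C7** Let $(U,Z)$ have law $\nu/\nu(I\times J)$. There is an $\eta\in(0,1)$ such that, for every continuous $b$ on $J$ with $b(0)=0$,
$$\operatorname{var}\{b(Z)\mid U\}\ge\eta E\{b^2(Z)\mid U\}\quad\text{a.s.}$$

**C9** $K\le k_0$ almost surely, for a constant $k_0$.

**C10** $E[\exp\{c\,\mathbb N(\tau_1)\}\mid Z]$ is bounded for some $c>0$.

**Remark 1.** The independence of the schedule, the positivity of $\Lambda_0(\sigma_1)$, and the inequality $r\le\min(l_1,l_2)$ are tacit in ZZZY. The first two are explicit in Wellner and Zhang (2007), and the third is the usual requirement for spline approximation of order $r$.

ZZZY print C7 without specifying the function to which it applies. For the zero function it says nothing, so we impose it on the differences $b=\beta-\beta_0$ of admissible regression functions. Letting $b$ tend to the indicator of $\{z\ne0\}$ shows that C7 then implies $P(Z=0\mid U)\ge\eta$. The converse follows from the Cauchy–Schwarz inequality. Covariates with a density are therefore treated separately, without C7, in Theorem 2.

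Put
$$\epsilon_n=n^{\{\max(v_1,v_2)-1\}/2}+n^{-r\min(v_1,v_2)}.$$

**Theorem 1.** *Suppose C2, C3, C7, C9 and C10 hold.*

*(a) For every fixed $M>\|g_0\|_\infty$, $\;E\,d^2(\hat\theta_n^M,\theta_0)=O(\epsilon_n^2)$.*

*(b) If $\|\hat g_n\|_\infty=O_p(1)$, then $d(\hat\theta_n,\theta_0)=O_p(\epsilon_n)$.*

*In both cases the estimator is consistent. If $v_1=v_2=1/(1+2r)$, its distance from $\theta_0$ is $O_p(n^{-r/(1+2r)})$.*

These are the conclusions of Theorems 1 and 2 of ZZZY. The boundedness in (b) follows from either of two design conditions.

**D1** C7 holds, and $\mu_1$ and $\mu_2$ are at least a positive multiple of Lebesgue measure on $I$ and $J$, respectively.

**D2** The measure $\nu$ has a Lebesgue density on $I\times J$ that lies between two positive constants.

**Theorem 2.** *Suppose C2, C3, C9 and C10 hold with $v_1=v_2=1/(1+2r)$, together with D1 or D2. Then the NPMPLE exists with probability tending to one, $\|\hat g_n-g_0\|_\infty\to_p0$, and*
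$$n^{r/(1+2r)}d(\hat\theta_n,\theta_0)=O_p(1).$$

**Theorem 3.** *Suppose the conditions of Theorem 2 hold and $r>3/2$. Fix Lipschitz functions $h_1^*$ on $I$ and $h_2^*$ on $J$, and let $w(t,z)=h_1^*(t)/\Lambda_0(t)+h_2^*(z)$. Then*
$$\sqrt n\int\{\hat\Lambda_n-\Lambda_0+\Lambda_0(\hat\beta_n-\beta_0)\}\,e^{\beta_0}w\,d\nu\ \to_d\ N(0,E\varphi^2),$$
*where $\varphi=\sum_{j=1}^K\{\mathbb N(T_j)-\Lambda_0(T_j)e^{\beta_0(Z)}\}\,w(T_j,Z)$.*

**Remark 2.** Theorem 1(a) bounds an expectation, which is stronger than a bound in probability. Only a bounded conditional second moment of $\mathbb N(\tau_1)$ is taken from C10. The variance in Theorem 3 is the one given by ZZZY, but our statement concerns fixed smooth directions. Their stronger assertion fails in Example 2.

## 4. Two Counterexamples

In both examples $K=1$, $T_1$ is uniform on $I=[1,2]$, $J=[0,1]$, $\beta_0=0$, and $\mathbb N$ is a Poisson process. The variables $T_1$, $Z$ and $\mathbb N$ are independent, and $P(Z=0)=1/2$. We use cubic splines on $m=\lceil n^{1/(1+2r)}\rceil$ equal subintervals. All ten conditions of ZZZY hold, with their identifiability condition C6 understood, as it must be, up to additive constants.

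**Example 1 (the NPMPLE need not exist).** Take $r=2$, $\Lambda_0(t)=t$, and $P(Z>1-x)=x^5/2$ for $0\le x\le1$. The last B-spline $B$ in $\Phi$ is positive on $(1-1/m,1]$ and zero elsewhere. The number of covariates in this interval is asymptotically Poisson with mean $1/2$. Hence, with probability tending to
$$\tfrac12e^{-1/2}\int_1^2e^{-t}\,dt>0,$$
the interval contains exactly one subject, whose count is zero.

On this event, $l_{ps}(g-xB)$ is strictly increasing in $x$ for every $g\in\mathcal G_n$, so no maximizer exists. Passing to approximate maximizers does not give a general remedy: as $x\to\infty$, the criterion improves while the distance from $\theta_0$ diverges.

**Example 2 (the functional limit theorem fails).** Take $r=4$ and $\Lambda_0(t)=\exp(t^4)$ on $I$. Let $Z$ be uniform given $Z\ne0$, so that D1 holds. On each knot interval $\log\hat\Lambda_n$ is a cubic polynomial. By rescaling, every cubic differs from $t^4$ by at least $cm^{-4}$ somewhere on an interval of length $1/m$, for an absolute constant $c>0$. Since $m\asymp n^{1/9}$,
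$$\sqrt n\,\sup_{t\in I}|\hat\Lambda_n(t)-\Lambda_0(t)|\ge c'n^{1/18}\to\infty .$$

Theorem 3 of ZZZY asserts weak convergence of $\sqrt n\int(\hat\Lambda_n-\Lambda_0)\,dh_1$ as a bounded process indexed by all $h_1$ of total variation at most one. This class contains the unit step functions, so the assertion would make the displayed supremum $O_p(1)$.

## 5. Discussion and Conclusions

Over a bounded sieve, the rate reflects two facts. The estimation cost is at most a constant times the dimension divided by the sample size, for any design. The approximation cost is that of ordinary splines, because a strictly positive slope makes the monotonicity constraint harmless. Condition C7 serves only to divide the error of the log mean between its two components.

The design density enters when the bound on the sieve is removed, and Example 1 shows that some condition is needed at that point. We have verified boundedness of the unrestricted NPMPLE only for the rate-optimal numbers of knots. For other choices of $v_1$ and $v_2$, it remains a hypothesis of Theorem 1(b).

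## Supplementary Materials: Proofs

Throughout, $C$ and $c$ denote positive constants that do not depend on $n$.

### S1. Two lemmas

**Lemma 1.** *Assume C9. Let $\mathcal G$ be a compact convex subset of a linear space $V$ of continuous functions on $I\times J$, with $\dim V\le q$. Suppose that $g_0$ and all members of $\mathcal G$ are bounded in absolute value by $M$, and that $E[\{\mathbb N(\tau_1)+e^M\}^2\mid Z]\le\kappa$. If $\hat g$ maximizes $l_{ps}$ over $\mathcal G$, then for every $g\in\mathcal G$,*
$$E\|\hat g-g_0\|^2\le e^{2M}\Big\{\|g-g_0\|^2+\frac{8k_0\kappa q}{n+1}\Big\}.$$

*Proof.* Draw $n+1$ subjects, and put
$$f_i(g)=\sum_j\{\exp(g_{ij})-N_{ij}g_{ij}\},\qquad F=\sum_{i=1}^{n+1}f_i .$$
Let $\tilde g$ minimize $F$ over $\mathcal G$, and let $\hat g^{(i)}$ be the estimator computed without subject $i$. We bound $D_i=f_i(\hat g^{(i)})-f_i(\tilde g)$.

For $u\in V$, let $|u|$ be the Euclidean length of the vector $(u_{kj})$ of its values at all visits of all $n+1$ subjects. Let $\Pi$ be the orthogonal projection onto the space of these vectors. Let $\ell_i$, the leverage of subject $i$, be the sum of the diagonal entries of $\Pi$ that belong to this subject. The Cauchy–Schwarz inequality gives
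$$\sum_j u_{ij}^2\le\ell_i|u|^2,\qquad\text{and}\qquad\sum_i\ell_i=\operatorname{tr}\Pi\le q. \tag{S.1}$$

Take $u=\hat g^{(i)}-\tilde g$. Since $\hat g^{(i)}$ minimizes $F-f_i$, and since $\tilde g$ is at least as good for $F$ as the midpoint of the two fits,
$$
\begin{aligned}
D_i&\ge F(\hat g^{(i)})-F(\tilde g)\ \ge\ F(\hat g^{(i)})+F(\tilde g)-2F\Big(\frac{\hat g^{(i)}+\tilde g}{2}\Big)\\
&=\sum_{k,j}\big\{\exp(\hat g^{(i)}_{kj}/2)-\exp(\tilde g_{kj}/2)\big\}^2\ \ge\ \tfrac14e^{-M}|u|^2 .
\end{aligned}\tag{S.2}
$$
On $[-M,M]$, the map $x\mapsto e^x-N_{ij}x$ is Lipschitz with constant $R_i=\mathbb N^{(i)}(\tau_1)+e^M$, where $\mathbb N^{(i)}$ is the process of subject $i$. By (S.1) and (S.2),
$$D_i^2\le k_0R_i^2\sum_ju_{ij}^2\le k_0R_i^2\ell_i|u|^2\le4e^Mk_0R_i^2\ell_iD_i .$$
Thus $D_i\le4e^Mk_0R_i^2\ell_i$. Summing over $i$ and using $F(\tilde g)\le F(g)$,
$$\sum_{i=1}^{n+1}f_i(\hat g^{(i)})\le F(g)+4e^Mk_0\sum_{i=1}^{n+1}R_i^2\ell_i. \tag{S.3}$$

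Now take expectations, writing $L(g)=Ef_1(g)=\int(e^g-e^{g_0}g)\,d\nu$. Subject $i$ is independent of $\hat g^{(i)}$, so each term on the left has mean $EL(\hat g)$. The leverages depend only on the schedules and covariates. Conditioning on these gives $E\sum_iR_i^2\ell_i\le\kappa q$. Therefore
$$EL(\hat g)\le L(g)+\frac{4e^Mk_0\kappa q}{n+1}.$$
Finally, for every $h\in\mathcal G$, Taylor's formula places
$$L(h)-L(g_0)=\int\{e^h-e^{g_0}-e^{g_0}(h-g_0)\}\,d\nu$$
between $\frac12e^{-M}\|h-g_0\|^2$ and $\frac12e^{M}\|h-g_0\|^2$. Use the lower bound for $\hat g$ and the upper bound for $g$. ∎

We need three standard facts about the B-splines $B_i$ of order $l\ge2$ on knots $t_i$ with largest spacing $\Delta$ (de Boor (2001, Chapters IX–XII)). Put $\xi_i=(t_{i+1}+\dots+t_{i+l-1})/(l-1)$.

- **(B1)** $B_i$ is nonnegative and vanishes outside $[t_i,t_{i+l}]$. Moreover, $\sum_iB_i(t)=1$ and $\sum_i\xi_iB_i(t)=t$.
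- **(B2)** $\max_i|\alpha_i|\le C\|\sum_i\alpha_iB_i\|_\infty$, where $C$ depends only on $l$.
- **(B3)** A function of smoothness $\rho\le l$ is within $O(\Delta^\rho)$ of some spline in the supremum norm.

The next lemma is a monotone approximation result of the kind used by Lu, Zhang and Huang (2007).

**Lemma 2.** *Under C2 and C3, for large $n$ there is a $g_n^*=a_n^*+\beta_n^*\in\mathcal G_n$ with $\|g_n^*-g_0\|_\infty=O(\Delta_1^r+\Delta_2^r)$. Successive B-spline coefficients of $a_n^*$ increase by at least $c\Delta_1$.*

*Proof.* Both $a_0$ and $\beta_0$ have smoothness $r$. Approximate $\beta_0$ by (B3), and subtract the value of the approximant at zero to obtain $\beta_n^*$. Approximate $a_0$ by (B3) to obtain $a_n^*=\sum_i\alpha_iB_i$. Only the claim about the coefficients remains.

Let $\rho=\min(r,2)>1$. By (B1), uniformly in $t$,
$$\sum_ia_0(\xi_i)B_i(t)-a_0(t)=\sum_i\{a_0(\xi_i)-a_0(t)-a_0'(t)(\xi_i-t)\}B_i(t)=O(\Delta_1^\rho).$$
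Hence (B2) gives $\max_i|\alpha_i-a_0(\xi_i)|=O(\Delta_1^\rho)=o(\Delta_1)$. On the other hand, $a_0'\ge c_1/\Lambda_0(\tau_1)$ and $\xi_{i+1}-\xi_i\ge\delta_1/(l_1-1)$. By C2, $a_0(\xi_{i+1})-a_0(\xi_i)$ is thus at least a constant multiple of $\Delta_1$. For large $n$, the same holds for $\alpha_{i+1}-\alpha_i$. ∎

### S2. Proof of Theorem 1

Fix $M>\|g_0\|_\infty$. For large $n$, $g_n^*\in\mathcal G_n^M$, so Lemmas 1 and 2 give
$$E\|\hat g_n^M-g_0\|^2=O(\Delta_1^{2r}+\Delta_2^{2r}+q_n/n)=O(\epsilon_n^2). \tag{S.4}$$
This step does not use C7.

For continuous $u(t)$ and $b(z)$ with $b(0)=0$, C7 gives
$$E\{u(U)+b(Z)\}^2\ge E\operatorname{var}\{b(Z)\mid U\}\ge\eta Eb^2(Z).$$
That is, $\|b\|\le\eta^{-1/2}\|u+b\|$. Since $K\ge1$, we have $\|b\|_{L_2(\mu_2)}\le\|b\|$. The triangle inequality then yields
$$\|u\|_{L_2(\mu_1)}+\|b\|_{L_2(\mu_2)}\le(1+2\eta^{-1/2})\|u+b\|. \tag{S.5}$$
For $g\in\mathcal G_n^M$, we have $|a|=|g(\cdot,0)|\le M$, and so $|\Lambda-\Lambda_0|\le e^M|a-a_0|$. Thus $d(\theta,\theta_0)\le C\|g-g_0\|$, and (S.4) proves (a).

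For (b), break ties so that $\hat g_n^M=\hat g_n$ whenever $\|\hat g_n\|_\infty\le M$. By (a) and Markov's inequality,
$$\limsup_nP\{d(\hat\theta_n,\theta_0)>x\epsilon_n\}\le\limsup_nP(\|\hat g_n\|_\infty>M)+C_M/x^2 .$$
Choose $M$ large and then $x$ large. ∎

### S3. Proof of Theorem 2

Here $\Delta_j\asymp\delta_j\asymp1/q_n$ and $\epsilon_n\asymp q_n^{-r}\asymp(q_n/n)^{1/2}$. The bound $M$ is removed by the concavity argument familiar from Stone (1986) and Huang (2001).

Every $s\in V_n$ can be written as $u(t)+b(z)$, with $u\in\Psi$ and $b\in\Phi$, so that
$$\int_Iu^2\,dt+\int_Jb^2\,dz\le C\|s\|^2. \tag{S.6}$$
Under D1, take $b(0)=0$ and use (S.5). Under D2, take $\int_Iu\,dt=0$, which makes $u$ and $b$ orthogonal for Lebesgue measure on $I\times J$. Equivalence of norms on polynomials of fixed degree, rescaled to each knot interval, now gives
$$\|s\|_\infty\le Cq_n^{1/2}\|s\|,\qquad s\in V_n. \tag{S.7}$$

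Fix $M=\|g_0\|_\infty+1$, and choose $\hat g_n^M$ to be a maximizer of largest supremum norm. A measurable choice exists by the measurable maximum theorem (Aliprantis and Border (2006, Theorem 18.19)). By (S.4), Lemma 2, and (S.7) applied to $\hat g_n^M-g_n^*$,
$$\|\hat g_n^M-g_0\|_\infty=O_p(q_n^{1/2}\epsilon_n)=o_p(1).$$
So, with probability tending to one, every maximizer over $\mathcal G_n^M$ has norm less than $M$.

On this event, no $g\in\mathcal G_n\setminus\mathcal G_n^M$ satisfies $l_{ps}(g)\ge l_{ps}(\hat g_n^M)$. Otherwise, by concavity, the segment joining the two would contain a maximizer over $\mathcal G_n^M$ of norm exactly $M$. Hence $\mathcal G_n$ and $\mathcal G_n^M$ have the same maximizers. Since (S.4) holds for any way of breaking ties,
$$\|\hat g_n-g_0\|=O_p(\epsilon_n),\qquad\|\hat g_n-g_0\|_\infty=O_p(q_n^{1/2}\epsilon_n). \tag{S.8}$$
Under D1, Theorem 1(b) completes the proof.

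Under D2, we must still control the constant fixed by the normalization $\beta(0)=0$. For bounded nonrandom $k$, put
$$S_n(k)=\frac1n\sum_{i,j}\{N_{ij}-e^{g_0(T_{ij},Z_i)}\}\,k(T_{ij},Z_i).$$
By C9 and C10, $S_n(k)$ has mean zero and variance at most $C\|k\|^2/n$.

**Lemma 3.** *Assume the conditions of Theorem 2, and let $k=k_n\in V_n$ be nonrandom. Suppose that, with probability tending to one, $\hat g_n+xk\in\mathcal G_n$ for all sufficiently small $|x|$. Then*
$$\int e^{g_0}(\hat g_n-g_0)k\,d\nu=S_n(k)+O_p\Big(q_n\epsilon_n^2\int|k|\,d\nu\Big).$$

*Proof.* Let $\nu_n$ put mass $1/n$ at each $(T_{ij},Z_i)$. Then $\int f\,d\nu_n$ has mean $\int f\,d\nu$ and variance at most $k_0\|f\|^2/n$. The score equation in direction $k$, Taylor's formula and (S.8) give
$$S_n(k)=\int(e^{\hat g_n}-e^{g_0})k\,d\nu_n=\int e^{g_0}(\hat g_n-g_0)k\,d\nu_n+O_p\Big(q_n\epsilon_n^2\int|k|\,d\nu\Big).$$

It remains to replace $\nu_n$ by $\nu$. Let $(\phi_m)$ be an orthonormal basis of $V_n$ in $L_2(\nu)$. By (S.7), $\sum_m\phi_m^2\le Cq_n$ pointwise. Therefore
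$$
\begin{aligned}
\Big|\int e^{g_0}(\hat g_n-g_n^*)k\,d(\nu_n-\nu)\Big|
&\le\|\hat g_n-g_n^*\|\Big[\sum_m\Big\{\int e^{g_0}\phi_mk\,d(\nu_n-\nu)\Big\}^2\Big]^{1/2}\\
&=O_p\{\epsilon_n(q_n/n)^{1/2}\|k\|\}.
\end{aligned}
$$
The nonrandom term $g_n^*-g_0$ contributes only $O_p(\epsilon_nn^{-1/2}\|k\|)$. Finally, $\|k\|^2\le\|k\|_\infty\int|k|\,d\nu$ and (S.7) imply $\|k\|\le Cq_n^{1/2}\int|k|\,d\nu$. Both errors are thus within the stated remainder. ∎

Assume D2, let $\dot\nu$ be the density of $\nu$, and put $\omega(z)=\int_Ie^{g_0(t,z)}\dot\nu(t,z)\,dt$. Define $k\in\Phi$ by
$$\int_Jsk\omega\,dz=s(0)\quad\text{for all }s\in\Phi .$$
We use the following result of Huang (2003). If $\omega$ lies between two positive constants and the mesh ratio is bounded, then the orthogonal projection $Q$ of $L_2(\omega\,dz)$ onto $\Phi$ satisfies $\|Qf\|_\infty\le C\|f\|_\infty$, uniformly in the knots. Taking $f=\operatorname{sign}k$ gives
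$$\int_J|k|\omega\,dz=(Qf)(0)\le C.$$
It follows that $\|k\|=O(q_n^{1/2})$ and $S_n(k)=O_p(\epsilon_n)$.

Adding any multiple of $k$ leaves $\mathcal G_n$ invariant, because the constant $k(0)$ can be absorbed into $a$. Also, $q_n\epsilon_n\to0$ since $r>1$. Lemmas 2 and 3 therefore give
$$\int e^{g_0}(\hat g_n-g_n^*)k\,d\nu=O_p(\epsilon_n).$$
Write $\hat g_n-g_n^*=u+b$ as in (S.6), so that $u$ and $b$ are $O_p(\epsilon_n)$ in Lebesgue $L_2$. The last integral equals $b(0)+\int e^{g_0}uk\,d\nu$, and
$$\Big|\int e^{g_0}uk\,d\nu\Big|\le C\int_I|u|\,dt\int_J|k|\,dz=O_p(\epsilon_n).$$
Hence $b(0)=O_p(\epsilon_n)$. With $\hat a_n=\log\hat\Lambda_n$, we have
$$\hat a_n-a_n^*=u+b(0),\qquad\hat\beta_n-\beta_n^*=b-b(0).$$
The measures $\mu_1$ and $\mu_2$ have bounded densities, and $\hat a_n$ is uniformly bounded with probability tending to one. Together with Lemma 2, this proves $d(\hat\theta_n,\theta_0)=O_p(\epsilon_n)$. ∎

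### S4. Proof of Theorem 3

Since $r>3/2$, (S.8) and Lemma 2 give
$$\|\hat a_n-a_n^*\|_\infty=O_p(q_n^{1/2-r})=o_p(\Delta_1).$$
By (B2) and Lemma 2, the coefficients of $\hat a_n$ are strictly increasing with probability tending to one. Lemma 3 thus applies to every direction in $V_n$.

By (B3), choose $k\in V_n$ with $\|k-w\|_\infty=O(1/q_n)$. Replacing $k$ by $w$ in Lemma 3 changes the left side by $O_p(\epsilon_n/q_n)$ and changes $S_n$ by $O_p(n^{-1/2}/q_n)$. Both are $o_p(n^{-1/2})$. So is the remainder in Lemma 3, because $q_n\epsilon_n^2\asymp q_n^{1-2r}$ and $n^{-1/2}\asymp q_n^{-r-1/2}$. Consequently,
$$\int e^{g_0}(\hat g_n-g_0)w\,d\nu=S_n(w)+o_p(n^{-1/2}).$$
By (S.8) again, uniformly on $I$,
$$\Lambda_0(\hat a_n-a_0)=\hat\Lambda_n-\Lambda_0+O_p(q_n\epsilon_n^2).$$
The integral in Theorem 3 therefore equals $S_n(w)+o_p(n^{-1/2})$. Since $S_n(w)$ is the average of $n$ independent copies of $\varphi$, the central limit theorem completes the proof. ∎
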